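# Local Minimization of the Capped Frobenius Norm From a Given Start Is PLS-Hard at Rank One

Claude

*Autonomous unpublished manuscript*

***Abstract*— Robust completion with the capped Frobenius norm alternates between flagging large residuals and refitting. Its target is a fixed point of this alternation. We prove that even this local target is hard to compute. Given a partially observed matrix with binary-encoded rational entries, a cap, and a rank-one start, it is PLS-hard to approximate, entrywise to within the cap, any rank-one fixed point or local minimizer whose loss is at most that of the start. Here PLS is the class of polynomial local search problems. For linear regression, the corresponding exact problem is PLS-complete. Without any complexity assumption, we also give regression instances with $m$ measurements and a start from which every flag-and-refit rule needs $2^{\Omega(m)}$ exact refits. The hard instances use exponentially different scales. For regression, exchanging one measurement at a time takes polynomially many steps if all nonzero leverages are at least inverse polynomial. The same holds with high probability under Gaussian noise of inverse-polynomial size relative to the cap, for low-loss starts and designs that remain well conditioned when rows are deleted.**

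***Index Terms*— Capped Frobenius norm, half-quadratic minimization, local search, PLS-completeness, robust tensor completion, truncated least squares.**

## I. Introduction

The capped square $\min(r^2,\theta^2)$ treats small residuals as least squares does and charges a fixed price for gross errors. It is used in visual reconstruction [2] and spatial perception [3]. Li et al. [1] apply it to tensor ring completion, with a cap set by the median absolute deviation (MAD).

Most solvers for such losses share one design. They flag the residuals above a threshold, refit the model, and repeat. Examples are the half-quadratic method of [1], which builds on [4], thresholding-based outlier detection [5], the iterated Huber-skip estimator [6], concentration steps for least trimmed squares [7], and $\ell_0$ alternating minimization for robust principal component analysis [8].

Global minimization is intractable [9], [10], so the usual goal is a point where the alternation stops. The analysis in [1] addresses subsequential convergence and the cost of one iteration, and its experiments need at most 50 iterations. It leaves open whether the point sought can be computed efficiently, by this method or by any other.

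We show that it cannot, unless every problem in PLS [12] has a polynomial-time algorithm. Call a point *admissible* if its loss is at most that of the given start. Every descent method returns an admissible point. Some such requirement is necessary, since a point at which all residuals exceed the cap is a trivial local minimizer. The contributions are the following.

1) For rank-one matrix completion with binary-encoded data, approximating an admissible fixed point or local minimizer to within the cap is PLS-hard (Theorem 3). This is the smallest case of the model in [1]. The MAD rule does not remove the difficulty (Corollary 1).
2) For capped linear regression, finding an admissible fixed point or local minimizer is PLS-complete (Theorem 2). Hardness also holds for admissible local minimizers of least trimmed squares, and for local minimizers of strictly concave quadratics over a cube (Corollary 2).
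3) From a suitable start, flagging with exact refits needs exponentially many steps in regression, whichever misclassified measurements are corrected at each step (Theorem 4).
4) Single exchanges take polynomially many steps in regression under a leverage condition, or under Gaussian noise together with conditioning and low-loss assumptions (Theorem 5).

These results concern worst-case optimization. They do not rule out accurate statistical recovery.

Section II fixes definitions and reviews earlier work. Section III develops the reduction, Section IV counts iterations, and Section V concludes. Proofs are in the appendices.

## II. Background

### A. Notations

For residuals $r_i$, $i\in\Omega$, and a cap $\theta>0$, the capped loss is

$$F=\sum_{i\in\Omega}\min(r_i^2,\theta^2). \tag{1}$$

We study two models. In *rank-one completion*, $r_{ij}=m_{ij}-a_ib_j$ on the observed positions. This is a tensor ring of order two and rank one. Appending modes of length one makes it a tensor of any order.

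In *regression*, $\boldsymbol r=\boldsymbol y-\boldsymbol A\boldsymbol x$, where $\boldsymbol A$ has rows $\boldsymbol a_1^T,\ldots,\boldsymbol a_m^T$. Fitting one slice of one ring core, with the other cores fixed, has this form. The leverage of row $i$ is $h_i=\max_{\boldsymbol{Ax}\ne0}(\boldsymbol a_i^T\boldsymbol x)^2/\|\boldsymbol{Ax}\|_2^2$.

Inputs to computational problems are rational numbers written in binary.

### B. Basic Operations

*Definition 1:* A parameter value is a *fixed point* if there is a set $S\subseteq\Omega$ such that $|r_i|\le\theta$ on $S$, $|r_i|\ge\theta$ off $S$, and the gradient of $\sum_{i\in S}r_i^2$ vanishes.

Every local minimizer of $F$ is a fixed point. Indeed, for a set $S$ consistent with its residuals, $\sum_{i\in S}r_i^2+\theta^2|\Omega\setminus S|$ is an upper bound on $F$ that is tight there.

For regression, write

$$\Gamma(S)=\min_{\boldsymbol x}\sum_{i\in S}r_i^2+\theta^2(m-|S|) \tag{2}$$

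and let $\boldsymbol x_S$ be the minimizer of least norm. A run from $\boldsymbol x^0$ begins with $S=\{i:|r_i(\boldsymbol x^0)|<\theta\}$. A nonzero row is *eligible* if, at $\boldsymbol x_S$, it lies in $S$ with $|r_i|\ge\theta$ or outside $S$ with $|r_i|\le\theta$. A *trimming step* changes the status of a nonempty set of eligible rows and refits. An *exchange* changes exactly one.

*Lemma 1:* An exchange of row $i$ lowers $\Gamma$ by at least $\theta^2h_i$. If no row is eligible, $\boldsymbol x_S$ is a local minimizer of $F$.

This follows from the classical deletion formula [25]; see Appendix A.

A PLS problem asks for a locally optimal solution, where an initial solution, costs, and improving neighbors are computable in polynomial time. We use the theorem of [12] that the following problem is PLS-complete.

*FLIP:* Given a Boolean circuit $V:\{0,1\}^n\to\{0,\ldots,2^n-1\}$, find a string $\pi$ such that no single bit change increases $V$.

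A search problem is *PLS-hard* if FLIP reduces to it in polynomial time, so that every solution yields a solution of FLIP.

### C. Related Work

The hardness results in [9], [10] concern global optima, as does the branch-and-bound method in [26]. Hard thresholding converges quickly under assumptions on the design and the outliers [11].

For local problems, Schäffer and Yannakakis [13] prove PLS-completeness of local maximum cut and of stable states in symmetric networks without self-interaction. For indefinite quadratic programs, finding a Karush–Kuhn–Tucker point is CLS-complete [14] and finding a local minimizer is NP-hard [15]. Finding approximate second-order stationary points of general smooth functions is PLS-complete [16].

The closest analog of flagging and refitting is Lloyd's method for $k$-means. It can take exponentially many steps [17], has polynomial smoothed complexity [18], and computing its particular output is PSPACE-complete [19]. PLS-hardness is known for the stronger Hartigan–Wong notion of local optimality [20]. We know of no earlier PLS-hardness result for the capped loss, and we make no claim about $k$-means.

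Several ingredients below have precedents. Our counter of certificates is related to the downward self-reduction of PLS-complete problems in [21]. Encoding conflict-free sets by a quadratic form goes back to Motzkin and Straus [22]. We also use Gremban's double cover [23] and the handshakes of speed-independent circuits [24]. The new ingredient is the register of Lemma 3.

## III. Proposed Reduction

### A. Construction

A *port system* has $d$ ports and a symmetric positive definite matrix $\boldsymbol Q\in\mathbb Q^{d\times d}$. Each *switch* $u$ belongs to a port $p(u)$ and has a weight $\omega_u>0$, a threshold $t_u$, and a state $z_u\in\{0,1\}$. The *level* of a port and the *field* of a switch are

$$s_p=\sum_{u:\,p(u)=p}\omega_uz_u,\qquad f_u=(\boldsymbol{Qs})_{p(u)}-t_u. \tag{3}$$

A state is *stable* if $f_u\ge0$ whenever $z_u=1$ and $f_u\le0$ whenever $z_u=0$. The system is *weakly coupled* if

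$$|Q_{pq}|\le\frac{\sqrt{Q_{pp}Q_{qq}}}{100d}\qquad(p\ne q). \tag{4}$$

With a positive diagonal, (4) implies positive definiteness. Later, a switch will be a measurement whose residual is close to the cap. We first turn an instance $V$ of FLIP into a port system.

*1) Certificates:* Fix a circuit of fan-in at most two that takes $(c,\pi)$ and tests $V(\pi)\ge c$. Let $K$ be its number of gates, inputs included. A *token* is a gate together with locally correct values for its inputs and output. Tokens of the output gate must have output 1. There are at most $4K$ tokens.

Two tokens *conflict*, written $v\sim v'$, if they disagree on a wire. Distinct tokens of one gate conflict, so a conflict-free set has at most $K$ members. Those with exactly $K$ members are called *certificates*. They correspond to the pairs $(c,\pi)$ with $V(\pi)\ge c$.

*2) Scales:* The system is a list of blocks, each a gate or a register. Its number $d$ of ports will not depend on the following parameters:

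$$P=64K,\quad \lambda=10^8Pd^2,\quad \gamma=\frac1\lambda,\quad \kappa=\gamma^d,\quad \varepsilon=\frac{\kappa}{8K}. \tag{5}$$

Block $i$ prescribes the fields of its own switches by the formulas below, multiplied by $\gamma^i$. When a formula involves a port of another block, symmetry of $\boldsymbol Q$ adds a mirror term to the fields at that port. We call it a *reaction*.

*3) Gates:* A gate is a port with one switch $g$ of weight 1 and prescribed field

$$\ell+g/8. \tag{6}$$

A NAND gate has $\ell=3/2-g'-g''$, where $g',g''$ are earlier gates. The constant 1 has $\ell=3/2$. A *reader* of a level $s_v$ has $\ell=s_v-1/2$.

*4) Registers:* Put $\tau_j=(1+1/(2K\lambda))^{j-J}$ for $0\le j\le J$, where $J$ is least such that $\lambda\tau_0<\varepsilon$. Put $\tau_{-1}=0$.

A register has two ports for each token $v$. The *ladder* has level $s_v$ and switches $j=0,\ldots,J$ of weights $\tau_j-\tau_{j-1}$. The *booster* has one switch $b_v$ of weight 1. The token also receives a *veto* $o_v$ from an earlier gate and a *hint* $w_v$ from a later gate. With

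$$\mu=\varepsilon+\frac{1}{K-1/2}\sum_vs_v, \tag{7}$$

the prescribed fields of ladder switch $j$ and of the booster are, respectively,

$$\mu+(\lambda-1)s_v-P\sum_{v'\sim v}s_{v'}-10o_v-P\kappa(1-b_v)-\lambda\tau_j, \tag{8}$$

$$P\kappa\,(s_v+\kappa b_v+3\kappa w_v-2\kappa). \tag{9}$$

The coefficients within a register are symmetric, as (3) requires.

*5) Wiring:* For $k=1,\ldots,n$, list the veto circuit of register $k$, the register itself, one reader for each of its ladders, and a circuit computing the OR $\phi_k$ of these readers. The target of register $k$ is

$$c_k=2^{n-k}+\sum_{l<k}\phi_l2^{n-l}. \tag{10}$$

Its vetoes mark the input tokens that contradict $c=c_k$.

A final circuit reads a string $\pi$ from the readers of the last register with $\phi_k=1$. It uses $0^n$ if there is none. It then computes a best single-bit neighbor $\pi^+$ of $\pi$. The hints of register $k$ mark the tokens that agree with the computation on $(c_k,\pi^+)$. All these circuits consist of NAND gates and constants.

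*Lemma 2:* The system is constructible in polynomial time and is weakly coupled. In every stable state, the NAND and constant gates are correct. A reader is 0 if $s_v<1/4$ and is 1 if $s_v=1$.

*Lemma 3:* In every stable state, each register is in one of two conditions.

1) It is *full*: $(s_v)$ is the indicator of a certificate with no vetoed token.
2) It is *empty*: all $s_v<\kappa$, and its hints do not form a certificate with no vetoed token.

*Theorem 1:* Finding a stable state of a weakly coupled port system is PLS-hard.

Appendix B proves these three statements. Informally, (7) makes $K$ compatible tokens grow and any smaller set decay. An exponentially weak hint can therefore fill a strong register, but only with a correct certificate.

### B. Hardness of the Capped Loss

*Theorem 2:* Given $\boldsymbol A,\boldsymbol y,\theta$ and a start $\boldsymbol x^0$, finding a fixed point with loss at most $F(\boldsymbol x^0)$ is PLS-complete. So is finding a local minimizer with loss at most $F(\boldsymbol x^0)$. Both statements hold with at most two nonzero entries in each row of $\boldsymbol A$.

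See Appendix C. The main result needs no design matrix.

*Theorem 3:* Given a partially observed matrix, the cap $\theta=1$, and a rank-one start, it is PLS-hard to find a matrix within entrywise distance 1 of a rank-one fixed point whose loss is at most that of the start. The same holds with "local minimizer" in place of "fixed point." The constructed instances have a global minimizer, so a solution always exists.

The method of [1] lowers its cap to $1.4826\,\zeta$ times the MAD of the residuals whenever that value is smaller. Its experiments use $\zeta=3$.

*Corollary 1:* The instances of Theorem 3 can be padded so that Algorithm 1 of [1] never changes its cap when run at order two and rank one from the given start, with initial cap 1 and $\zeta\ge1.7$. Every accumulation point of its cores then yields a solution of the FLIP instance.

Appendix D proves Theorem 3 and Corollary 1.

*Corollary 2:* The following problems are PLS-hard.

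1) Find a local minimizer of a least trimmed squares objective, with a given number of trimmed residuals, that is no worse than a given start.
2) Find a local minimizer of a strictly concave quadratic over a unit cube.

This is proved in Appendix C.

### C. Comparison With Maximum Cut and Critical Points

The networks in [13] have zero diagonal. Least squares instead forces a positive semidefinite interaction, since a measurement that enters the fit pulls the fit toward itself. By Lemma 1, row $i$ changes status at most $m/h_i$ times in a run of exchanges. Influential measurements therefore cannot serve as memory that is rewritten exponentially often. The counter (10) avoids this, because a register has to be rewritten only after a stronger one changes.

The notion of critical point in [1] is weaker than Definition 1. When a residual equals the cap, it allows the auxiliary outlier variable to take intermediate values. Hard thresholding never produces those values. Our theorems cover the points that the iteration can converge to, and make no claim about these additional critical points.

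## IV. Complexity Analysis

### A. Lower Bound

*Theorem 4:* For every $n\ge1$ there is a regression instance with $12n+4$ measurements of polynomial bit length such that every sequence of trimming steps from $\boldsymbol x^0=\boldsymbol0$ takes at least $2^n$ steps to reach a fixed point.

See Appendix E. There are only $2^m$ sets $S$, so the exponent has the best possible order. The theorem includes the usual rule that corrects all misclassified measurements at once.

### B. Upper Bounds

*Theorem 5:* Consider any run of exchanges in regression, continued until no row is eligible.

1) It reaches a local minimizer within $m/h_{\min}$ steps, where $h_{\min}$ is the least nonzero leverage.
2) Let $\boldsymbol y=\boldsymbol y_0+\sigma\boldsymbol\xi$, with $\boldsymbol\xi$ standard Gaussian and $\boldsymbol y_0$ arbitrary. Fix $\boldsymbol x^*$ and an integer $k\ge1$. Suppose that deleting any $2k$ rows leaves a Gram matrix $\succeq\boldsymbol A^T\boldsymbol A/\chi$. With probability at least $1-\beta$, the following holds. If $\boldsymbol x^*$ and the start both have loss at most $k\theta^2$, the number of steps is at most

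$$16\chi\left(\frac{km\theta}{\beta\sigma}\right)^2. \tag{11}$$

See Appendix F. In part 2), $\boldsymbol y_0$ may contain arbitrary outliers fixed before the noise is drawn, and the start may depend on the data.

## V. Conclusion

Although both steps of the half-quadratic alternation are easy, finding a fixed point no worse than a given start is PLS-hard, already for rank-one matrices. In regression, exact refitting can take exponentially many steps. For single exchanges, Theorem 5 shows that this requires very small leverages and, under its assumptions, very small noise. We leave open the complexity of the weaker critical points in Section III-C and the smoothed complexity of simultaneous trimming.

## Appendix A: Proof of Lemma 1

Let $h\ge h_i$ be the leverage of row $i$ within the larger of the two sets.

If $h=1$, row $i$ is fitted exactly at no cost to the other rows. The exchange is then an insertion and gains $\theta^2$.

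If $h<1$, let $r_{\rm in}$ and $r_{\rm out}$ be its residuals in the fits with and without it. The two residual sums of squares differ by $r_{\rm in}^2/(1-h)=(1-h)r_{\rm out}^2$ [25]. A removal thus gains at least $\theta^2h/(1-h)$, and an insertion at least $\theta^2h$.

If no row is eligible, $F$ agrees near $\boldsymbol x_S$, up to a constant, with the quadratic minimized in (2). ∎

## Appendix B: Proofs of Lemmas 2 and 3 and Theorem 1

*Proof of Lemma 2:* The number of ports is polynomial, there are at most $d$ blocks, and $J=O(K\lambda d\log\lambda)$. Hence the description has polynomial length.

In block $i$, the diagonal entry of $\boldsymbol Q$ is $\gamma^i/8$ for a gate, at least $\gamma^i\lambda/2$ for a ladder, and $\gamma^iP\kappa^2$ for a booster. The nonzero ratios $|Q_{pq}|/\sqrt{Q_{pp}Q_{qq}}$ are bounded as follows.

| Pair of ports | Bound |
|---|---|
| gate and one of its inputs | $16\sqrt\gamma$ |
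| ladder and its veto | $40\sqrt\gamma$ |
| two ladders of one register | $2P/\lambda$ |
| ladder and its booster | $\sqrt{2P/\lambda}$ |
| booster and its hint | $9\sqrt{P\gamma^d}$ |

By (5), each is at most $1/(100d)$.

All levels lie in $[0,1]$. After division by its own factor $\gamma^i$, a gate receives a reaction of at most $10\gamma$ from each later port, and at most $3P\kappa^2\gamma^{-d}\le3P\gamma$ from each booster. The total is below $1/8$. Stability and (6) give $\ell\ge-1/4$ if $g=1$, and $\ell\le1/8$ if $g=0$. The claims about gates follow. ∎

*Proof of Lemma 3:* Divide the fields of the register by its factor $\gamma^i$. A booster receives no reaction. A ladder receives only the reaction $\nu_v\in[0,\gamma]$ of its reader, which vanishes if $s_v<1/4$. Thus $0\le\nu_v\le s_v/(16K)$. Define

$$\Phi_v=\mu-s_v+\nu_v-P\sum_{v'\sim v}s_{v'}-10o_v-P\kappa(1-b_v).$$

Ladder switch $j$ has field $\Phi_v+\lambda(s_v-\tau_j)$, which strictly decreases in $j$. The switches that are on therefore form an initial segment, and $s_v\in\{0,\tau_0,\ldots,\tau_J\}$. Stability of the last switch that is on and the first that is off gives

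$$
\begin{aligned}
s_v>0&\ \Rightarrow\ \Phi_v\ge0,\\
0<s_v<1&\ \Rightarrow\ \Phi_v\le s_v/(2K),\\
s_v=0&\ \Rightarrow\ \Phi_v<\varepsilon.
\end{aligned}\tag{12}
$$

Stability of the booster gives

$$
\begin{aligned}
b_v=0&\ \Rightarrow\ w_v=0\text{ and }s_v\le2\kappa,\\
b_v=1&\ \Rightarrow\ w_v=1\text{ or }s_v\ge\kappa.
\end{aligned}\tag{13}
$$

Call $v$ *active* if $s_v>0$. By (12), an active token satisfies

$$\Big(1-\frac1{16K}\Big)s_v+P\sum_{v'\sim v}s_{v'}+10o_v+P\kappa(1-b_v)\le\mu. \tag{14}$$

Since $\mu\le9$, it is not vetoed.

Call $v$ *free* if it is active, $b_v=1$, and it conflicts with no active token. There are at most $K$ free tokens. Every other token has $s_v\le2\mu/P$. Indeed, if $v$ conflicts with an active $v'$, apply (14) to $v'$. If $v$ is active with $b_v=0$, then $P\kappa\le\mu$ by (14) and $s_v\le2\kappa$ by (13).

*Case 1: There are $K$ free tokens.* They form a certificate with no vetoed token. Every other token conflicts with the free token of its own gate, so it is inactive.

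Put $\mu'=2K\mu/(2K+1)$. By (12), a free token with $s_v<1$ has $s_v\ge\mu'$. If such a token existed, then $\mu'<1$ and all free tokens would have level at least $\mu'$. Then (7) would give

$$\mu\ge\frac{K\mu'}{K-1/2}=\frac{4K^2}{4K^2-1}\,\mu,$$

which is impossible since $\mu>0$. All free tokens thus have level 1, and the register is full.

*Case 2: There are at most $K-1$ free tokens.* By (14),

$$\sum_vs_v\le\frac{(K-1)\mu}{1-1/(16K)}+\frac{8K\mu}{P}\le\Big(K-\frac34\Big)\mu.$$

Substitution in (7) gives $\mu<4K\varepsilon=\kappa/2$. By (14), every active token has $s_v<\kappa$ and $b_v=1$. By (13), it is hinted.

Suppose the hints formed a certificate with no vetoed token. A hinted token would then have $b_v=1$ and no active conflict. If it were inactive, we would have $\Phi_v=\mu\ge\varepsilon$, contrary to (12). So all $K$ hinted tokens would be free, a contradiction. The register is empty. ∎

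*Proof of Theorem 1:* Take a stable state. By Lemmas 2 and 3, $\phi_k=1$ exactly when register $k$ is full, and its readers then display a string of value at least $c_k$.

Let $c=\sum_k\phi_k2^{n-k}$. The last full register has target $c$, and $c=0$ if none is full. Hence $V(\pi)\ge c$.

Suppose $V(\pi^+)>V(\pi)$. Then $c+1\le2^n-1$, so some register is empty. By (10), the last empty register $k$ has $c_k=c+1\le V(\pi^+)$. Its hints form a certificate with no vetoed token, contrary to Lemma 3. Therefore $\pi$ solves FLIP. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

The following conventions also apply in Appendices D and E. Fix a port system with $U$ switches and description length $N$, and set $\theta=1$. Constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(N)}$ and do not depend on a small parameter $\delta$. Every nonzero field has magnitude at least $2^{-\mathrm{poly}(N)}$. We can therefore choose $\delta=2^{-\mathrm{poly}(N)}$ so that errors $O(\delta)$ never change the sign of a nonzero field.

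*Embedding:* Take a rational $\boldsymbol H$ with $\boldsymbol H^T\boldsymbol H=\boldsymbol Q^{-1}+O(\delta^2)$, and a polynomially bounded integer $L\ge1$. The *anchors* are $L$ copies of each row of $\delta\boldsymbol H$, with response 0. Each switch has one *probe*, with residual

$$r_u=1-\delta^2L\omega_u(x_{p(u)}-t_u).$$

Let $S$ contain all anchors, and put $z_u=1$ exactly when probe $u$ is in $S$. Comparison with $\boldsymbol x=\boldsymbol0$ gives $\boldsymbol x_S=O(1/\delta)$, so $r_u=1+O(\delta)$. The normal equations become $\boldsymbol H^T\boldsymbol H\boldsymbol x_S=\boldsymbol s+O(\delta)$. Consequently,

$$\boldsymbol x_S=\boldsymbol{Qs}+O(\delta),\qquad r_u=1-\delta^2L\omega_u\big(f_u+O(\delta)\big), \tag{15}$$

and every anchor has residual $O(\delta)$.

*Hardness:* Use the system of Theorem 1, $L=8U$, and $\boldsymbol x^0=\boldsymbol0$. Then $F(\boldsymbol0)\le U$. At an admissible fixed point, every anchor has residual of magnitude below 1, since it has $8U$ copies. So (15) applies and $\boldsymbol z$ is stable. Rounding $\boldsymbol Q^{-1}\boldsymbol x$ recovers the gate levels, and hence $\pi$.

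*Sparsity:* Rescale the levels by powers of two so that $1\le Q_{pp}<4$. With the matching changes of weights and thresholds, fields are multiplied by positive numbers and (4) is preserved. The off-diagonal absolute row sums of $\boldsymbol Q$ are now at most $0.04$.

By the Neumann series, $\boldsymbol G=\boldsymbol Q^{-1}$ differs from $\operatorname{diag}(1/Q_{pp})$ by at most $0.05$ in each absolute row sum. Therefore $g_p=G_{pp}-\sum_{q\ne p}|G_{pq}|>0$, and

$$\boldsymbol x^T\boldsymbol{Gx}=\sum_{p<q}|G_{pq}|\big(x_p+\operatorname{sgn}(G_{pq})x_q\big)^2+\sum_pg_px_p^2. \tag{16}$$

Rational approximations to the square roots of these coefficients give an $\boldsymbol H$ with at most two nonzero entries per row.

*Membership:* Consider local search by exchanges on the sets with $\Gamma(S)\le F(\boldsymbol x^0)$. The costs are rationals of polynomial length, computable in polynomial time. By Lemma 1, a local optimum gives a local minimizer $\boldsymbol x_S$ with $F(\boldsymbol x_S)\le\Gamma(S)$. ∎

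*Proof of Corollary 2:* For 1), add $U$ measurements with zero row and response 1 to the hard instance. Let $T$ be the sum of all but the $U$ largest squared residuals. On the open set where all anchors have residual of magnitude below 1, $T$ equals the original $F$. This set contains every point with $T\le T(\boldsymbol0)\le U$, because at least $7U$ copies of each anchor are retained. Theorem 2 now applies.

For 2), consider

$$\tfrac12\boldsymbol s^T\boldsymbol{Qs}-\sum_u\omega_ut_uz_u+\delta\|\boldsymbol z\|_2^2,\qquad \boldsymbol z\in[0,1]^U.$$

It is strictly convex, with partial derivatives $\omega_uf_u+O(\delta)$. Its local maximizers are vertices, and their first-order conditions imply stability. Its negative is the required function. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

*Step 1: A graph.* Use the rescaled system and (16). Form nodes $p^+,p^-$ for each port, and a ground node 0. Add the following edges, called *springs*.

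- If $G_{pq}<0$ and $p<q$, add $p^+q^+$ and $p^-q^-$, each of conductance $|G_{pq}|$.
- If $G_{pq}>0$ and $p<q$, add $p^+q^-$ and $p^-q^+$, each of conductance $G_{pq}$.
- Join $p^+$ and $p^-$ to the ground, each with conductance $g_p$.

The grounded Laplacian $\boldsymbol\Lambda$ is invertible and satisfies

$$\boldsymbol\Lambda(\boldsymbol v,-\boldsymbol v)=(\boldsymbol{Gv},-\boldsymbol{Gv}). \tag{17}$$

Orient each spring $e$ arbitrarily and write $c_e$ for its conductance.

*Step 2: The matrix.* Rows and columns come in groups of $L=10^4U$. Each group has a positive *size* and is owned by a node.

- Node $i$ owns a row group $R_i$ and a column group $C_i$, both of size $\delta^{-4}$, and a column group $C_i'$ of size 1.
- A spring $e$ from $i$ to $j$ has a row group $R_e$, owned by $i$, of size $\lceil\delta^{-2}\sqrt{c_e}\rceil$.
- A switch $u$ of port $p$ has a row group $R_u$, owned by $p^+$, of size $\delta^{-1}\omega_u$.

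The start is the outer product of the row sizes and the column sizes. The following $L\times L$ blocks are fully observed and agree with the start.

- The *rigid blocks* are $R_i\times C_i'$, and $R\times C_i$ for every row group $R$ owned by $i$. Their entries are at least $\delta^{-4}$.
- The *spring blocks* are $R_e\times C_j'$, for $e$ from $i$ to $j$.

Finally, one *probe* entry of $R_u\times C'_{p^-}$ is observed for each switch, with value

$$\delta^{-1}\omega_u+1+2\delta^2\omega_ut_u/L^2.$$

The start has loss at most $U$.

*Step 3: All block entries are inliers.* Let $\boldsymbol X=\boldsymbol{ab}^T$ have loss at most $U$. Fix an entry $(i,j)$ of an observed block, whose data have common value $M\ge1$. Choose $(i',j')$ uniformly in that block. The expected total loss at $(i,j')$, $(i',j)$, and $(i',j')$ is at most $3U/L$. For some choice, all three residuals therefore have magnitude below $0.02$. Since $X_{ij}=X_{ij'}X_{i'j}/X_{i'j'}$,

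$$|X_{ij}-M|\le0.1. \tag{18}$$

The rigid blocks now give a number $\psi_i\ne0$ for each node with the following property. Its row factors equal their sizes times $\psi_i(1+O(\delta^4))$, and its column factors equal their sizes times $\psi_i^{-1}(1+O(\delta^4))$.

Rescale $\boldsymbol a$ and $\boldsymbol b$ reciprocally so that $\psi_0=1$. The springs to the ground give $\psi_i=1+O(\delta^2)$. In particular, the admissible matrices form a compact set, and a global minimizer exists. Write

$$\psi_i=1+\delta^3x_i/L^2,\qquad x_0=0,\qquad x_i=O(1/\delta).$$

For a spring from $i$ to $j$, substitution gives

$$\delta\sum_{\text{block of }e}rX=-c_e(x_i-x_j)+O(\delta). \tag{19}$$

For a probe of port $p$, it gives

$$r_u=1-\frac{\delta^2\omega_u}{L^2}\big(x_{p^+}-x_{p^-}-2t_u+O(\delta)\big). \tag{20}$$

In particular, $r_u=1+O(\delta)$ and $\delta r_uX_u=\omega_u+O(\delta)$, where $X_u$ is the entry of $\boldsymbol X$ at the probe.

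*Step 4: Stationarity.* Let $\boldsymbol X$ be an admissible fixed point with set $S$. By (18), $S$ contains all block entries. Put $z_u=1$ exactly when probe $u$ is in $S$.

Multiply the row factors of one node by $e^\tau$ and its column factors by $e^{-\tau}$. Every rigid entry is unchanged. Differentiating at $\tau=0$ shows that the sum of $rX$ over retained spring and probe entries in the rows of this node equals the corresponding sum in its columns. By (19) and (20),

$$\boldsymbol{\Lambda x}=(\boldsymbol s,-\boldsymbol s)+O(\delta).$$

Then (17) gives $x_{p^\pm}=\pm(\boldsymbol{Qs})_p+O(\delta)$, and (20) becomes

$$r_u=1-\frac{2\delta^2\omega_u}{L^2}\big(f_u+O(\delta)\big).$$

Definition 1 now implies that $\boldsymbol z$ is stable.

*Step 5: Decoding.* Each entry of $\boldsymbol X$ in $R_{p^+}\times C_0'$ equals $\delta^{-4}+\delta^{-1}x_{p^+}/L^2+O(1)$. Knowing these entries to within 1 determines $\boldsymbol{Qs}$, and hence $\boldsymbol s$, to within $O(\delta)$. Rounding recovers the gate levels and $\pi$. Local minimizers are fixed points, so both claims follow. ∎

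*Proof of Corollary 1:* Add disjoint $2\times2$ blocks on new rows and columns. Each has data $3/2$ on the diagonal, data $1/2$ off it, and starting factors 1. Add enough to supply more than half of all observations. Their residuals are $\pm1/2$ and sum to zero in each row and column. Their factors therefore do not move while the cap is 1.

At a constant cap, each iteration of [1] lowers $F$ by at least its proximal parameter times the squared change in the cores. This holds because it performs proximal block minimization on an upper bound for $F$ that is tight at the current point. So the original part keeps loss at most $U$, and (18) holds.

Fewer than half of all residuals exceed $0.1$, and fewer than half lie below $-0.1$. Their median is thus in $[-0.1,0.1]$, and their MAD is at least $0.4$. Since $1.4826\times1.7\times0.4>1$, induction shows that the cap never changes.

Successive differences of the cores tend to zero. Along a convergent subsequence, pass to a constant inlier set. The optimality conditions of the block updates then converge to Definition 1. Steps 4 and 5 apply to the original part of the limit. ∎

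## Appendix E: Proof of Theorem 4

Use the Boolean variables $g_k,D_k$ for $0\le k\le n$, and $a_k,a_k',b_k,b_k'$ for $1\le k\le n$. Think of $g_k$ as "go" and $D_k$ as "done." Omitting the subscript on the last four variables, set

$$
\begin{aligned}
\Psi_k^1={}&50\big[(a+a'+3g_k-3)^2-a'+(b+b'+3g_k-3)^2-b'\big]\\
&+\tfrac1{16}\big(g_{k-1}+8(2g_k-a'+b')\big)^2-\tfrac32g_{k-1},\\
\Psi_k^2={}&\tfrac12\big[(a+D_{k-1})^2-a+(b+a'-D_{k-1})^2-b\big],\\
\Psi_k^3={}&\tfrac18(4D_k+a+a'+b+b'+D_{k-1})^2-\tfrac92D_k,
\end{aligned}
$$

and

$$
\begin{aligned}
\Psi={}&10^{5n+5}g_n+\tfrac1{16}(D_0+8g_0)^2-\tfrac12D_0\\
&+\sum_{k=1}^n\big(10^{5k}\Psi_k^1+100^{1-2k}\Psi_k^2+100^{-2k}\Psi_k^3\big).
\end{aligned}
$$

This is a convex quadratic. Take its partial derivatives as the fields.

On Boolean states, $|\partial\Psi_k^1/\partial g_k|\le1850$. The last square in $\Psi_k^1$ contributes at most 25 in magnitude to the derivatives in $a'$ and $b'$. All derivatives of $\Psi_k^2$ and $\Psi_k^3$ have magnitude at most 5. Comparing scales shows that no field is zero and gives these rules.

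1) The field of $g_n$ is positive. That of $D_0$ is positive exactly when $g_0=1$.
2) The field of $g_{k-1}$ is positive exactly when $g_k=1$ and either $a'=0$ or $b'=1$.
3) If $g_k=0$, the fields of $a,a',b,b'$ are negative.
4) Let $g_k=1$. If $a+a'\ge1$, both $a$ and $a'$ have positive fields. Otherwise $a'$ has a negative field, and $a$ has a positive field exactly when $D_{k-1}=1$. The same holds for $b,b'$, with the last condition replaced by $a'=1$ and $D_{k-1}=0$.
5) For $k\ge1$, $D_k$ can rise exactly when $a,a',b,b',D_{k-1}$ are all 1. It can fall exactly when they are all 0.

Let module $k$ consist of the variables with index at most $k$, except $g_k$. Allow any nonempty set of variables that disagree with their fields to change at each step. We claim the following.

- If module $k$ is all zero and $g_k$ is held at 1, it stops at all ones. The last change is the only change of $D_k$, and $D_0$ has risen $2^k$ times.
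- If module $k$ is all one and $g_k$ is held at 0, it stops at all zeros. The last change is the only change of $D_k$.

Both claims hold for $k=0$. For the first claim, the rules and the induction hypothesis force this order of events:

1) $g_{k-1}$ rises and module $k-1$ runs to all ones.
2) $a$ rises, then $a'$ rises.
3) $g_{k-1}$ falls and module $k-1$ returns to zero.
4) $b$ rises, then $b'$ rises.
5) $g_{k-1}$ rises and module $k-1$ runs again.
6) $D_k$ rises.

For the second claim, $a,a',b,b',g_{k-1}$ fall in some order and stay at zero. Module $k-1$ resets after $g_{k-1}$ falls. Rule 5) makes $D_k$ wait for all of these changes. This completes the induction.

Add a multiple of $\|\boldsymbol z\|_2^2$ to $\Psi$, small enough to preserve all signs. This gives a port system with $6n+2$ single-switch ports. Apply the embedding of Appendix C with $L=1$ and a square $\boldsymbol H$, which gives $12n+4$ measurements.

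At $\boldsymbol x^0=\boldsymbol0$, the inliers are the anchors and the probe of $g_n$. By (15), anchors are never eligible, and a probe is eligible exactly when its variable disagrees with its field. No residual equals the cap. A fixed point is therefore reached only after $D_0$ has risen $2^n$ times. ∎

## Appendix F: Proof of Theorem 5

Part 1) follows from Lemma 1, since initially $\Gamma\le m\theta^2$.

For part 2), every fitted point has loss at most $k\theta^2$. At such a point, at most $k$ residuals exceed $\theta$ in magnitude, and the others have Euclidean norm at most $\theta\sqrt k$. The same is true at $\boldsymbol x^*$ and at the start.

Let $\boldsymbol x$ be the start or a fitted point. Deleting the rows that exceed the cap at $\boldsymbol x$ or $\boldsymbol x^*$ gives $\|\boldsymbol A(\boldsymbol x-\boldsymbol x^*)\|_2\le2\theta\sqrt{k\chi}$. Hence

$$|r_i(\boldsymbol x)-r_i(\boldsymbol x^*)|\le\Delta_i:=2\theta\sqrt{k\chi h_i}.$$

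If row $i$ is ever exchanged, then $|r_i|\le\theta$ at one of these points and $|r_i|\ge\theta$ at another. Thus $\big||r_i(\boldsymbol x^*)|-\theta\big|\le\Delta_i$. The variable $r_i(\boldsymbol x^*)$ is Gaussian with variance $\sigma^2$, so this event has probability at most

$$\frac{4\Delta_i}{\sigma\sqrt{2\pi}}\le\frac{4\theta\sqrt{k\chi h_i}}{\sigma}.$$

Set $h_*=(\beta\sigma/(4m\theta))^2/(k\chi)$. By a union bound, with probability at least $1-\beta$ the event fails for every row with $h_i<h_*$. Each exchange then gains at least $\theta^2h_*$. There are at most $k/h_*$ exchanges, which is (11). ∎
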